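\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{pro}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}

\def\E{{\mathbf E}}
\def\P{{\mathbf P}}
\def\Var{{\rm Var}}

\title{\bf On the anti-concentration function of\\
Student's $t$-distribution: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X_n$ have Student's $t$-distribution with $n\ge3$ degrees of freedom.
For $0<y<\sqrt6/2$, Hu, Song and Tan (arXiv:2401.09998) reduced the infimum
over $n$ of $\P(|X_n|\ge y\sqrt{\Var(X_n)})$ to a finite minimum. We prove a
stronger statement with one change of variable and one differentiation: for
$0<y\le\sqrt3$, this probability is strictly increasing in $n$. On this larger
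range the infimum is therefore attained at $n=3$ and equals
$1-\frac2\pi\big(\arctan y+\frac{y}{1+y^2}\big)$. We also deduce from Markov's
inequality their results on nine families whose anti-concentration function
vanishes.
\end{abstract}

\noindent{\it MSC:} 60E15, 60E05.

\noindent{\it Keywords:} Student's $t$-distribution, anti-concentration,
monotone likelihood ratio.

\section{Introduction}

Let $S$ be a finite linear combination of independent Rademacher signs, scaled
to have variance one. Keller and Klein \cite{KK} proved that
$\P(|S|\le1)\ge1/2$, as Tomaszewski had conjectured. Hollom and Portier
\cite{HP} proved that $\P(|S|\ge1)\ge7/32$, as Hitczenko and Kwapie\'n had
conjectured, and obtained the best lower bound for $\P(|S|\ge y)$ at each level
$y>0$.

The last question makes sense for any family $\{X_\alpha\}$ of random variables
with finite positive variances. It asks for the anti-concentration function
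$$
A(y)=\inf_\alpha\P\left(|X_\alpha-\E[X_\alpha]|\ge
y\sqrt{\Var(X_\alpha)}\right),\qquad y>0.
$$
Hu, Song and Tan \cite{HST} examined this function for thirteen classical
families. Their main result \cite[Theorem 2.4]{HST} concerns the
$t$-distributions with $n=3,4,\dots$ degrees of freedom, whose distribution
functions we write as $F_n$. It says that, for $0<y<\sqrt6/2$,
\begin{equation}\label{hst}
A(y)=2-2\max_{3\le n\le n_0(y)+1}F_n\left(y\sqrt{\frac n{n-2}}\right),
\end{equation}
where
\begin{equation}\label{n0}
n_0(y)=\min\left\{n\ge3:\ y^2<\frac{3n^2-14n+16}{2n^2-6n+3}\right\}.
\end{equation}

The proof in \cite{HST} extends an argument of Sun, Hu and Sun \cite{SHS} for
$y=1$. It expresses $F_n$ through a hypergeometric function, uses a contiguous
relation to turn the comparison of $n$ with $n+2$ into an integral inequality,
and verifies that inequality for $n\ge n_0(y)$ by Taylor estimates. With longer
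estimates of the same integral, Hu, Hu, Huang and Li \cite[Theorem 1.3]{HHHL}
recently wrote $A(y)$ as a finite minimum for every $y>0$. At $y=\sqrt3$, for
example, their minimum runs over $3\le n\le1321$.

Our proof of (\ref{hst}) needs no hypergeometric functions, recurrence or
Taylor estimates. We take the logarithm of $1+x^2/n$ and rescale it so that the
threshold is $1$ for every $n$. When $y\le\sqrt3$, the resulting densities have
a monotone likelihood ratio, which orders all the tail probabilities at once.
In particular, the maximum in (\ref{hst}) is always its first term.

Both tools are classical. Wallace \cite{W} used the transformation
$\sqrt{n\ln(1+x^2/n)}$ to compare Student and normal tails. The passage from a
monotone likelihood ratio to an ordering of tails is standard (see Karlin and
Rubin \cite{KR}), and we include its two-line proof. Pinelis \cite{Pi} used
logarithmic derivatives of the densities to study the tails $1-F_n(x)$ at a
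fixed $x>0$, which decrease in $n$. What we add is the rescaling by the
threshold and the identity (\ref{key}) that it produces.

Section 2 treats the uniform, exponential and Gaussian families in a few lines
and then gives the proof for Student's $t$-distribution. Section 3, which is
independent of it, recovers the results of \cite{HST} for the other nine
families from a single inequality. The standard densities and moments that we
use can be found in \cite{K}.

\section{Families with the anti-concentration property}

\subsection{Uniform, exponential and Gaussian distributions}

For completeness we first record \cite[Propositions 2.1--2.3]{HST}, with
essentially the same proof. Write $\Phi$ for the distribution function of
$N(0,1)$.

\begin{pro}
Let $y>0$. For the uniform, exponential and non-degenerate Gaussian families,
$A(y)$ equals, respectively,
$$
\max\{1-y/\sqrt3,\,0\},\qquad e^{-1-y}+\max\{1-e^{y-1},\,0\},\qquad 2\Phi(-y).
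$$
\end{pro}

\noindent{\bf Proof.} Within each family, $(X-\E[X])/\sqrt{\Var(X)}$ has a
single law. These laws are the uniform law on $[-\sqrt3,\sqrt3]$, the law with
density $e^{-1-x}$ on $[-1,\infty)$, and $N(0,1)$. The displayed numbers are
the masses that they give to $\{|x|\ge y\}$.\hfill$\Box$

\subsection{Student's $t$-distribution}

For an integer $n\ge3$, let $X_n$ have density proportional to
$(1+x^2/n)^{-(n+1)/2}$ on $\mathbb R$. It has mean $0$ and variance $n/(n-2)$.
For this family $A(y)=\inf_{n\ge3}Q_n(y)$, where
\begin{equation}\label{Q}
Q_n(y):=\P\left(|X_n|\ge y\sqrt{\frac n{n-2}}\right)
=2-2F_n\left(y\sqrt{\frac n{n-2}}\right).
\end{equation}

\begin{thm}\label{main}
Let $0<y\le\sqrt3$. Then $Q_n(y)$ is strictly increasing in $n\ge3$, and
\begin{equation}\label{closed}
A(y)=Q_3(y)=1-\frac2\pi\left(\arctan y+\frac y{1+y^2}\right).
\end{equation}
\end{thm}

\noindent{\bf Proof.} Put
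$$
a_n=\frac12\ln\left(1+\frac{y^2}{n-2}\right),\qquad
T_n=\frac1{2a_n}\ln\left(1+\frac{X_n^2}n\right),
$$
so that $Q_n(y)=\P(T_n\ge1)$. By the substitution $x=\sqrt{n(e^{2a_nt}-1)}$,
the density $h_n(t)$ of $T_n$ on $(0,\infty)$ is proportional to
$$
e^{-(n+1)a_nt}\,\frac{e^{2a_nt}}{\sqrt{e^{2a_nt}-1}}
=\frac{e^{-(n-1/2)a_nt}}{\sqrt{2\sinh(a_nt)}}.
$$
The definition of $a_n$ gives $y^2\coth a_n=y^2+2(n-2)$, and so
\begin{align}
-2(\ln h_n)'(t)&=(2n-1)a_n+a_n\coth(a_nt)\nonumber\\
&=(3-y^2)\,a_n+y^2\,a_n\coth a_n+a_n\coth(a_nt).\label{key}
\end{align}
The function $s\coth s$ is strictly increasing on $(0,\infty)$, its derivative
being $(\sinh s\cosh s-s)/\sinh^2s>0$. Since $a_n$ is strictly decreasing in
$n$ and $y^2\le3$, the right side of (\ref{key}) is strictly decreasing in $n$
for each $t>0$. Hence, for $m<n$, the ratio $h_n/h_m$ is strictly increasing on
$(0,\infty)$.

Let $c=h_n(1)/h_m(1)$. Then $h_n>ch_m$ on $(1,\infty)$ and $h_n<ch_m$ on
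$(0,1)$, so
$$
\frac{Q_n(y)}{1-Q_n(y)}
=\frac{\int_1^\infty h_n(t)\,dt}{\int_0^1h_n(t)\,dt}
>\frac{\int_1^\infty h_m(t)\,dt}{\int_0^1h_m(t)\,dt}
=\frac{Q_m(y)}{1-Q_m(y)}.
$$
Thus $Q_n(y)>Q_m(y)$. Finally, $X_3/\sqrt3$ has density
$\frac2\pi(1+x^2)^{-2}$, and integrating it over $\{|x|\ge y\}$ gives
(\ref{closed}).\hfill$\Box$

\begin{cor}[Hu, Song and Tan]
Formula {\rm(\ref{hst})} holds for all $0<y<\sqrt6/2$.
\end{cor}

\noindent{\bf Proof.} The fraction in (\ref{n0}) tends to $3/2>y^2$, so
$n_0(y)$ exists. By (\ref{Q}) and Theorem \ref{main}, both sides of
(\ref{hst}) equal $Q_3(y)$.\hfill$\Box$

\begin{rem}\rm
(i) The constant $\sqrt3$ already appears in \cite[Section 3.2]{HHHL}, where it
is shown that for each $y>\sqrt3$ one has $Q_{n+2}(y)<Q_n(y)$ for all large
$n$. So the range of $y$ in Theorem \ref{main} is the largest on which $Q_n(y)$
increases in $n$. We make no claim about $A(y)$ for $y>\sqrt3$.

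(ii) As $X_n$ converges in law to $N(0,1)$, Theorem \ref{main} shows that
$Q_n(y)$ increases to $2\Phi(-y)$ when $0<y\le\sqrt3$. Therefore
$$
\inf_{n\ge3}\P\left(|X_n|\le y\sqrt{\Var(X_n)}\right)=2\Phi(y)-1,
\qquad 0<y\le\sqrt3.
$$
This formula was obtained in \cite{SHS} for $y=1$ and in
\cite[Theorem 1.3(ii)]{HHHL} for $0<y\le1$.
\end{rem}

\section{Families without the anti-concentration property}

The nine families below are treated one at a time in
\cite[Propositions 3.1--3.9]{HST}. They can be handled together because each
contains nonnegative random variables whose mean is arbitrarily small compared
with their standard deviation.

\begin{pro}
We have $A(y)=0$ for all $y>0$ for each of the following families: binomial
(with any fixed number $n\ge1$ of trials), Poisson, negative binomial on
$\{0,1,\dots\}$ (with any fixed index $r>0$), hypergeometric, Gamma, Pareto
(with index greater than $2$), Weibull, log-normal and Beta.
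\end{pro}

\noindent{\bf Proof.} If $X\ge0$ has finite positive variance, then
$\E|X-\E[X]|\le2\E[X]$, and Markov's inequality gives
$$
\P\left(|X-\E[X]|\ge y\sqrt{\Var(X)}\right)\le\frac{2\sqrt\rho}{y},
\qquad\text{where }\ \rho=\frac{(\E[X])^2}{\Var(X)}.
$$
In each family, $\rho\to0$ along the limit shown in the table.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
\hline
Distribution & $\rho$ & Limit\\
\hline
Binomial, success probability $p$ & $np/(1-p)$ & $p\downarrow0$\\
Poisson, mean $\lambda$ & $\lambda$ & $\lambda\downarrow0$\\
Negative binomial, success probability $p$ & $r(1-p)$ & $p\uparrow1$\\
Hypergeometric, one draw, one marked item in $N$ & $1/(N-1)$ & $N\to\infty$\\
Gamma, shape $\alpha$ & $\alpha$ & $\alpha\downarrow0$\\
Pareto, index $r$ & $r(r-2)$ & $r\downarrow2$\\
Weibull, shape $1/k$ with $k$ a positive integer
 & $1/\big(\binom{2k}k-1\big)$ & $k\to\infty$\\
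Log-normal, $\Var(\ln X)=\sigma^2$ & $1/(e^{\sigma^2}-1)$ & $\sigma\to\infty$\\
Beta, parameters $(p,1)$ & $p(p+2)$ & $p\downarrow0$\\
\hline
\end{tabular}
\end{center}
Hence the infimum defining $A(y)$ is zero in all nine cases.\hfill$\Box$

\end{document}
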